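# A Short Proof of Correctness and Convergence for Anytime Optimization with Risk-Aware Rulebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wongpiromsarn's filtering and branch-and-bound algorithm for prioritized Lipschitz risk functions on a compact policy space. Its main guarantee has two parts. At every rule level, the reported gap bounds the suboptimality over the domain left by the preceding levels, for any finite budget. With those levels fixed, the gap tends to zero as the budget grows, provided that the Lipschitz box bounds are used, the initial boxes cover the policy space exactly, and the incumbents improve at the rate of the refinement. We give short, self-contained proofs of both parts, for the same algorithm and with no added assumption. Correctness follows by tracking one policy, shrinkage of the boxes follows from one potential inequality, and convergence follows by examining one box per iteration. The argument also shows that the lower certificate converges without the assumption on the incumbents.

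## I. Introduction

An autonomous system must often trade off requirements that differ in importance and whose violation is uncertain. Rulebooks describe the priorities among such requirements [2], and risk-aware rulebooks attach a risk measure and a tolerance to each one [3]. Wongpiromsarn [1] recently gave an anytime algorithm that optimizes a policy against such a rulebook using only evaluations of Lipschitz risk functions. The main result of [1] is that the optimality gaps reported by this algorithm are valid and, under further assumptions, vanish in the limit.

The analysis in [1], which is the only one of this algorithm that we know, consists of four theorems and thirteen lemmas. Correctness is obtained from invariants propagated through both the iterations and the rule levels. Shrinkage of the boxes is obtained from a monotonicity lemma and a coordinate-by-coordinate count of bisections. Convergence is obtained by showing that all surviving boxes approach the admissible domain, projecting onto that domain, and comparing the box collections before and after pruning.

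The underlying principles come from deterministic global optimization, and we do not claim them as new. That pruning against an incumbent preserves minimizers is the basis of branch-and-bound, and the contraction of a box under longest-side bisection is also standard [4]. Shrinkage of the selected boxes is a classical step for interval methods [5], [6]. Horst [7] treats boxes whose feasibility under Lipschitz constraints is unknown. Our passage to a feasible cluster point is the usual device in that setting; see also Kirst, Stein, and Steuermann [8], who show that standard upper bounds can fail to converge. No result of [1]–[8] is invoked in our proofs.

This paper reproves the four theorems of [1], keeping their numbering and that of the assumptions. There are three simplifications. First, the pruning cutoffs never increase, so a policy that meets the current cutoffs has met all earlier ones. This replaces Lemmas 2 and 5–9 of [1]. Second, a potential function shows that a fixed power of the sizes of the bisected boxes is summable. This replaces Lemma 10 and the counting argument, and it needs no search tree. Third, the box with the least lower bound is never wider than the box being bisected, and it is the only box that needs to be examined. This replaces Lemma 13, the projection, and the comparison of collections.

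## II. Preliminaries

Write $[x]_+=\max\{x,0\}$. A *box* $B\subset\mathbb R^d$ is a product of nonempty compact intervals. We denote its center by $c(B)$, its longest side length by $l(B)$, and the sum of its $d$ side lengths by $s(B)$. Thus
$$
l(B)\le s(B)\le d\,l(B). \tag{1}
$$
To *bisect* a box is to cut it into two closed halves at the midpoint of a longest side.

A *rule* assigns a nonnegative degree of violation to each outcome, and a *rulebook* is a finite set of rules with a priority preorder. As in [1], the algorithm receives a rulebook that has been refined to a total order $r_1>\dots>r_m$.

## III. Problem Formulation

Let $\Pi\subset\mathbb R^d$ be the policy space. Rule $r_i$ has a risk-evaluation function $q_i:\Pi\to\mathbb R_{\ge0}$ and a threshold $\gamma_i$. Its *excess risk* is
$$
e_i(\pi)=[q_i(\pi)-\gamma_i]_+ .
$$
The problem is to minimize $(e_1,\dots,e_m)$ lexicographically. The next two assumptions are in force throughout.

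**Assumption 1.** $\Pi$ is nonempty and compact.

**Assumption 2.** Each $q_i$ is Lipschitz in the Euclidean norm, with a known constant $L_i\ge0$.

In particular, each $e_i$ is continuous. For a nonempty compact $D\subseteq\Pi$, put $\alpha_i(D)=\min_{\pi\in D}e_i(\pi)$.

## IV. Analysis of Anytime Filtering and Branch-and-Bound

### A. Domains, Bounds and Certificates

At level $i$, the algorithm keeps a lower certificate $\underline\alpha_i$, an upper certificate $\overline\alpha_i$, and the gap $\varepsilon_i=\overline\alpha_i-\underline\alpha_i$. The final upper certificates define the *admissible domains*
$$
D_0=\Pi,\qquad D_i=\{\pi\in\Pi\mid e_j(\pi)\le\overline\alpha_j\text{ for all }j\le i\}. \tag{2}
$$
These sets are compact and nested.

For each box $B$ and rule $r_j$, the algorithm uses bounds $\underline q_j(B)$, $\overline q_j(B)$, $\underline e_j(B)$ and a width $w_j(B)$. For correctness we require only that
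$$
\underline q_j(B)\le q_j(\pi),\qquad \underline e_j(B)\le e_j(\pi)\qquad(\pi\in B\cap\Pi). \tag{3}
$$
For convergence we also require that
$$
w_j(B)=L_j\sqrt d\,l(B), \tag{4}
$$
$$
\underline e_j(B)\ge0,\qquad e_j(\pi)\le\underline e_j(B)+w_j(B)\qquad(\pi\in B\cap\Pi). \tag{5}
$$

Condition (3) is among the requirements that [1] places on all bounds. The convergence analysis of [1] uses the *center bounds*, defined for $c(B)\in\Pi$ by (4) and
$$
\underline q_j(B)=q_j(c(B))-\tfrac12w_j(B),\qquad
\overline q_j(B)=q_j(c(B))+\tfrac12w_j(B),\qquad
\underline e_j(B)=[\underline q_j(B)-\gamma_j]_+ .
$$
These satisfy (3) and (5). Indeed, each $\pi\in B\cap\Pi$ is within $\frac12\sqrt d\,l(B)$ of $c(B)$, so $\underline q_j(B)\le q_j(\pi)\le\underline q_j(B)+w_j(B)$. Now apply the map $x\mapsto[x-\gamma_j]_+$, which is nonnegative, nondecreasing and 1-Lipschitz.

### B. The Anytime Algorithm

Algorithm 1 is the algorithm of [1] with its helper routines written out. It maintains a finite collection $\mathcal O$ of boxes and a finite set $\mathcal C$ of policies, called *incumbents*. Domain pruning and the certificate update are grouped into one routine.

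**Certify$(i)$:** Discard from $\mathcal O$ every $B$ with $\underline e_j(B)>\overline\alpha_j$ for some $j<i$. Then set
$$
\underline\alpha_i\gets\max\Bigl\{\underline\alpha_i,\ \min_{B\in\mathcal O}\underline e_i(B)\Bigr\},
\qquad
\overline\alpha_i\gets\min_{\pi\in\mathcal C}e_i(\pi). \tag{6}
$$

**Algorithm 1** (Wongpiromsarn [1])

1. Choose a finite box collection $\mathcal O$ covering $\Pi$ and a nonempty finite $\mathcal C\subseteq\Pi$.
2. **For** $i=1,\dots,m$:
3. &emsp;Set $\underline\alpha_i\gets-\infty$ and call Certify$(i)$.
4. &emsp;**While** budget remains:
5. &emsp;&emsp;**If** $\overline\alpha_i>0$, discard every $B\in\mathcal O$ with $\underline e_i(B)>\overline\alpha_i$, and set $\mathcal R\gets\mathcal O$.
6. &emsp;&emsp;**Otherwise**, discard every $B\in\mathcal O$ with $\underline q_i(B)>\gamma_i$, set $\mathcal R\gets\{B\in\mathcal O\mid\overline q_i(B)>\gamma_i\}$, and leave the while loop if $\mathcal R=\emptyset$.
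7. &emsp;&emsp;Bisect a box $B^\star\in\mathcal R$ of largest $w_i$, and replace it in $\mathcal O$ by its halves.
8. &emsp;&emsp;Add to $\mathcal C$ a finite, possibly empty, subset of $B^\star\cap D_{i-1}$.
9. &emsp;&emsp;Call Certify$(i)$.
10. &emsp;Define $D_i$ by (2), and set $\mathcal C\gets\mathcal C\cap D_i$.
11. **Return** a minimizer $\widehat\pi$ of $e_m$ on $\mathcal C$, and the gaps $\varepsilon_1,\dots,\varepsilon_m$.

Ties may be broken, and samples chosen, in any way.

### C. Correctness

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (3) hold. At every moment of level $i$ after line 3, $\mathcal O$ covers $\{\pi\in D_{i-1}\mid e_i(\pi)\le\overline\alpha_i\}$, and*
$$
\underline\alpha_i\le\alpha_i(D_{i-1})\le\overline\alpha_i. \tag{7}
$$
*If every level terminates, the returned policy satisfies*
$$
e_i(\widehat\pi)-\alpha_i(D_{i-1})\le\varepsilon_i\qquad(i=1,\dots,m).
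$$

*Proof.* Throughout each level $j$, the set $\mathcal C$ is a nonempty subset of $D_{j-1}$, because line 8 adds only points of $D_{j-1}$ and line 10 keeps a best incumbent. This gives the upper bound in (7). Since $\mathcal C$ only grows until line 10, no $\overline\alpha_j$ ever increases.

Stop the run at the given moment, and take $\pi\in D_{i-1}$ with $e_i(\pi)\le\overline\alpha_i$. For each $j\le i$, the number $e_j(\pi)$ is at most *every value that $\overline\alpha_j$ has had so far*. Hence, by (3), no test $\underline e_j(B)>\overline\alpha_j$ has discarded a box containing $\pi$. Neither has a test $\underline q_j(B)>\gamma_j$, since it is made only when $\overline\alpha_j=0$, and then $\underline q_j(B)\le q_j(\pi)\le\gamma_j$. Bisection loses no points, so $\mathcal O$ has covered $\pi$ ever since line 1.

In particular, this applies to a minimizer $\pi$ of $e_i$ on $D_{i-1}$. Thus $\mathcal O$ is never empty, and by (3) every minimum over $\mathcal O$ computed in (6) at level $i$ is at most $e_i(\pi)=\alpha_i(D_{i-1})$. This gives the lower bound in (7).

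Finally, $\widehat\pi\in D_m\subseteq D_i$, so $e_i(\widehat\pi)-\alpha_i(D_{i-1})\le\overline\alpha_i-\underline\alpha_i=\varepsilon_i$. ∎

### D. Convergence

As in [1], fix a level $i$ and a completed run of the preceding levels, and give level $i$ an unlimited budget. *Snapshot* $N\ge0$ is the state just after $\mathcal R$ is formed in iteration $N+1$ of this level. We write $\mathcal R(N)$, $\mathcal C(N)$, $\underline\alpha_i(N)$, $\overline\alpha_i(N)$ and $\varepsilon_i(N)$ for the values at that time. The *refinement width* is
$$
\delta_i(N)=\max_{B\in\mathcal R(N)}w_i(B),
$$
with $\delta_i(N)=0$ if $\mathcal R(N)=\emptyset$. If the loop ends at line 6, we extend all sequences by their last values.

**Theorem 2.** *Let $\mathcal O_{\rm init}$ be the collection chosen in line 1. Summing over all bisections in any run,*
$$
\sum l(B^\star)^{2d}\le4\sum_{B\in\mathcal O_{\rm init}}s(B)^{2d}. \tag{8}
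$$
*Consequently, if the widths are given by (4), then $\delta_i(N)\to0$.*

*Proof.* Consider the nonnegative potential $\Phi=\sum_{B\in\mathcal O}s(B)^{2d}$. Discarding a box cannot increase it. By (1), each half of $B^\star$ has side sum
$$
s(B^\star)-\tfrac12l(B^\star)\le\bigl(1-\tfrac1{2d}\bigr)s(B^\star).
$$
Since $2\bigl(1-\frac1{2d}\bigr)^{2d}\le2\exp(-1)<\frac34$, the bisection lowers $\Phi$ by at least $\frac14s(B^\star)^{2d}\ge\frac14l(B^\star)^{2d}$. Adding these decreases gives (8).

If the loop ends, $\delta_i(N)$ is eventually zero. Otherwise $\delta_i(N)=L_i\sqrt d\,l(B^\star_N)$, where $B_N^\star$ is the box bisected after snapshot $N$, and this tends to zero by (8). ∎

The remaining two assumptions of [1] concern the initial cover and the sampling in line 8.

**Assumption 3.** The union of the boxes chosen in line 1 is exactly $\Pi$.

**Assumption 4.** There is a constant $\kappa_i\ge0$ such that, at every snapshot $N$, some incumbent $\pi$ has $e_i(\pi)\le\alpha_i(D_{i-1})+\kappa_i\delta_i(N)$.

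**Theorem 3.** *Suppose Assumptions 1–3 and conditions (3)–(5) hold. Then*
$$
\underline\alpha_i(N)\to\alpha_i(D_{i-1}).
$$
*If Assumption 4 also holds, then $\varepsilon_i(N)\to0$.*

*Proof.* Put $a=\alpha_i(D_{i-1})$. By (6) and (7), $\underline\alpha_i(N)$ is nondecreasing with a limit $b\le a$. We show that $b\ge a$. By Assumption 3, every box lies in $\Pi$.

If $a=0$, the claim follows from $\underline e_i\ge0$. If $L_i=0$, then $e_i\equiv a$ and $w_i\equiv0$, so it follows from (5). Assume therefore that $a>0$ and $L_i>0$. By (7), every iteration then takes line 5.

Let $B_N$ minimize $\underline e_i$ over $\mathcal O$ in the last execution of (6) before snapshot $N$. By the definition of Certify,
$$
\underline e_j(B_N)\le\overline\alpha_j\quad(j<i),\qquad
\underline e_i(B_N)\le\underline\alpha_i(N)\le b. \tag{9}
$$
Since $b\le a\le\overline\alpha_i(N)$, line 5 keeps $B_N$, so $w_i(B_N)\le\delta_i(N)$. Theorem 2 and (4) now give $w_j(B_N)=(L_j/L_i)\,w_i(B_N)\to0$ for every $j$.

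Choose $\pi_N\in B_N\cap\Pi$. By (5) and (9),
$$
e_j(\pi_N)\le\overline\alpha_j+w_j(B_N)\quad(j<i),\qquad
e_i(\pi_N)\le b+w_i(B_N).
$$
As $\Pi$ is compact, $(\pi_N)$ has a cluster point $\pi\in\Pi$. By continuity, the first inequalities give $\pi\in D_{i-1}$, and the last gives $e_i(\pi)\le b$. Hence $a\le e_i(\pi)\le b$.

Thus $b=a$ in all cases. Under Assumption 4,
$$
0\le\varepsilon_i(N)\le\kappa_i\delta_i(N)+a-\underline\alpha_i(N)\to0. \qquad∎
$$

**Theorem 4.** *Suppose Assumptions 1–4 and conditions (3)–(5) hold, and let $\widehat\pi_N$ minimize $e_i$ on $\mathcal C(N)$. Then every cluster point of $(\widehat\pi_N)$ minimizes $e_i$ on $D_{i-1}$.*

*Proof.* The points $\widehat\pi_N$ lie in the closed set $D_{i-1}$, and $e_i(\widehat\pi_N)=\overline\alpha_i(N)\to\alpha_i(D_{i-1})$ by Theorem 3. The claim follows by continuity. ∎

**Remark 1.** The first conclusion of Theorem 3 holds for every sampling procedure. Under its hypotheses, the gap therefore tends to zero if and only if $\overline\alpha_i(N)\to\alpha_i(D_{i-1})$. This condition, with no rate, can replace Assumption 4 in Theorems 3 and 4.

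## V. Examples

Two examples show the scope of the theorems. Both use $\Pi=[0,1]$, two rules with $\gamma_1=\gamma_2=0$ and $L_1=L_2=1$, and the center bounds. Initially $\mathcal O=\{\Pi\}$ and $\mathcal C=\{1\}$. Line 8 adds those centers of the two halves that lie in $D_{i-1}$. Level 1 receives an arbitrary finite budget.

### A. A Sampling Assumption Is Needed

Let $q_1(x)=\min\{|x-\frac13|,\,1-x\}$ and $q_2(x)=x$. Then $\overline\alpha_1=0$ and $D_1=\{\frac13,1\}$. Every box center is a dyadic rational in $(0,1)$, so $\mathcal C=\{1\}$ throughout level 2. Hence $\overline\alpha_2(N)=1$, while Theorem 3 gives $\underline\alpha_2(N)\to\frac13$. The gap tends to $\frac23$, although Assumptions 1–3 hold. This is an instance of the upper-bounding difficulty studied in [8].

### B. The Gaps Refer to the Admissible Domains

Let $q_1(x)=x$ and $q_2(x)=1-x$, so that the unique lexicographic optimum is $0$. Level 1 ends with $\overline\alpha_1=t$, where $t>0$ is the smallest incumbent. Then $D_1=[0,t]$, $\overline\alpha_2=1-t$, and $D_2=\{t\}$. Thus $D_i$ need not contain the exact lexicographic solution set, contrary to a statement following Definition 5 of [1]. Theorems 1–4 are unaffected, here and in [1], because they measure optimality over $D_{i-1}$.

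## VI. Conclusions and Future Work

The guarantees of [1] follow from three facts: a minimizer passes every pruning test, bisection consumes a finite potential, and the box with the least lower bound is no wider than the box being bisected. With an exact initial cover and bounds satisfying (3)–(5), any gap that remains in the limit is due to the incumbents alone. A natural next question is which conditions on the domains $D_{i-1}$ allow a black-box sampling procedure to remove it.

## References

[1] T. Wongpiromsarn, "Risk-aware optimal control with rulebooks," arXiv:2609.05199, 2026.

[2] A. Censi, K. Slutsky, T. Wongpiromsarn, D. Yershov, S. Pendleton, J. Fu, and E. Frazzoli, "Liability, ethics, and culture-aware behavior specification using rulebooks," in *Proc. International Conference on Robotics and Automation*, pp. 8536–8542, 2019.

[3] T. Wongpiromsarn, "Risk-aware rulebooks for multi-objective trajectory evaluation under uncertainty," *IEEE Control Systems Letters*, vol. 10, pp. 397–402, 2026.

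[4] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed. Springer, 1996.

[5] H. Ratschek, "Inclusion functions and global optimization," *Mathematical Programming*, vol. 33, pp. 300–317, 1985.

[6] D. Ratz and T. Csendes, "On the selection of subdivision directions in interval branch-and-bound methods for global optimization," *Journal of Global Optimization*, vol. 7, pp. 183–207, 1995.

[7] R. Horst, "Deterministic global optimization with partition sets whose feasibility is not known: Application to concave minimization, reverse convex constraints, DC-programming, and Lipschitzian optimization," *Journal of Optimization Theory and Applications*, vol. 58, pp. 11–37, 1988.

[8] P. Kirst, O. Stein, and P. Steuermann, "Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints," *TOP*, vol. 23, pp. 591–616, 2015.
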